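# The Distribution Free Newsboy Problem without Known Moments

Claude

*Autonomous unpublished manuscript*

Scarf's ordering rule needs the mean and the variance of the demand. We replace this knowledge by $n$ independent observations of the demand, assuming only a finite variance. For fixed prices, an explicit rule then meets Scarf's bound on the expected cost of randomness, up to a relative excess that is exponentially small in $n$. We find the exponent and the leading constant as $n\to\infty$, and show that no rule improves on either. We then treat the consistent case, where the rule must also approach the full-information profit uniformly and the least possible excess is asymptotically four times as large; and the symmetric case, where the mark-up equals the discount and the min–max cost is exactly $(1-4^{-n})^{-1/2}$ times Scarf's bound for all sufficiently large $n$.

Key words: inventory, newsboy problem, min–max, estimated moments

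## INTRODUCTION

A newsboy must fix an order before seeing the demand. Each unit costs $c$, earns $cm$ if it is sold, and loses $cd$ if it is not. Scarf[1] found the best order against the worst distribution with a given mean $\mu$ and variance $\sigma^2$. In the form given by Gallego and Moon[2], the order

$$Q^S=\mu+\frac{\sigma}{2}\left(\sqrt{m/d}-\sqrt{d/m}\right)$$

earns at least $cm\mu-c\sigma\sqrt{md}$ in expectation, and no order guarantees more if the demand is otherwise unrestricted. The term $c\sigma\sqrt{md}$ bounds the cost of randomness.

In practice $\mu$ and $\sigma$ are estimated from past demands, and the theorem no longer applies. It is not obvious how much of it survives, since a finite variance alone does not allow $\sigma$ to be estimated with uniformly small relative error from any sample.

The purpose of this paper is to remove the assumption that the moments are known, and to find the price of doing so. Given $n$ independent observations, we correct the safety factor in Scarf's rule and keep the order within the observed range. For fixed $m$ and $d$, and uniformly over all distributions with finite variance, the resulting order earns at least

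$$cm\mu-c\sigma\sqrt{md}\,\{1+(1+o(1))\varepsilon_n\},\qquad \varepsilon_n=\frac{m^{2n-1}+d^{2n-1}}{8(m+d)^{2n-1}},$$

in expectation over the observations and the demand. Here $\mu$ and $\sigma$ are the true, unknown moments. No rule, randomized or not, can replace $\varepsilon_n$ by a smaller constant multiple of it.

Earlier work on ordering from samples compares a rule with the optimal order for the true distribution; see Levi *et al.*[3,4] and the survey of Chen and Ma[5]. The closest result we know is that of Besbes and Mouchtaki[6]. For non-negative demand they determine the least worst-case relative regret, which is of order $n^{-1/2}$. The optimal cost never exceeds Scarf's bound, so this gives that bound with a factor $1+O(n^{-1/2})$, and an argument through worst-case relative regret can give no better. We instead keep the remainder in the Cauchy–Schwarz proof of Gallego and Moon. This remainder pays for nearly all of the estimation error. What is left comes from distributions with two tight clusters, and from samples that miss one cluster entirely.

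We first state the rule, prove its guarantee and prove its optimality. We then turn to rules that must also learn the optimal order, and finally to the case $m=d$, which we solve exactly for large $n$.

Other related work includes the moment confidence regions of Delage and Ye[7] and the sample version of Chebyshev's inequality of Saw *et al.*[8] The idea of adjusting an order for estimation error appears, for parametric families, in Hayes[9] and in Liyanage and Shanthikumar[10].

## SCARF'S ORDERING RULE WITH ESTIMATED MOMENTS

We use the following notation.

| | |
|---|---|
| $c,\ c(1+m),\ c(1-d)$ | unit cost, selling price and salvage value, with $c,m,d>0$ |
| $a=d/(m+d),\ b=m/(m+d)$ | normalized overage and underage costs |
| $D$ | the demand, with distribution $G$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$ |
| $D_1,\dots,D_n$ | independent copies of $D$, with order statistics $D_{(1)}\le\dots\le D_{(n)}$ |
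| $\bar D,\ s^2=n^{-1}\sum(D_i-\bar D)^2$ | the sample mean and variance |

The expected profit of an order $q$ is $cm\mu-c(m+d)L(q)$, where

$$L(q)=E\{b(D-q)^++a(q-D)^+\}=E(D-q)^++a(q-\mu). \tag{1}$$

Put $k=(b-a)/(2\sqrt{ab})$ and $\gamma=\frac12\sqrt{a/b}$. Then $Q^S=\mu+k\sigma$ and $\gamma+ak=\sqrt{ab}$. Lemma 1 of Gallego and Moon[2] states that $2E(D-q)^+\le[\sigma^2+(q-\mu)^2]^{1/2}-(q-\mu)$. It gives

$$E(D-Q^S)^+\le\gamma\sigma,\qquad L(Q^S)\le\sigma\sqrt{ab}. \tag{2}$$

A *rule* $Q$ is a measurable function of $D_1,\dots,D_n$ and possibly of an independent randomization. Its worst-case ratio to Scarf's bound is

$$R(Q)=\sup_G\frac{EL(Q)}{\sigma\sqrt{ab}}.$$

Thus $Q$ earns at least $cm\mu-R(Q)\,c\sigma\sqrt{md}$ under every $G$.

For $n\ge2$ let

$$h_n=\sum_{j=0}^n\binom nj a^jb^{n-j}\frac{\sqrt{j(n-j)}}{n},\qquad k_n=\frac{b-a}{2h_n},\qquad Q_n'=\bar D+k_ns. \tag{3}$$

**The rule $Q_n$ orders the point of $[D_{(1)},D_{(n)}]$ closest to $Q'_n$.** The quantity $Q_n'$ is Scarf's order with $\sigma$ estimated by $s\sqrt{ab}/h_n$, which is unbiased under Scarf's own worst distribution. By the law of large numbers, $k_n\to k$. In the present notation $\varepsilon_n=(a^{2n-1}+b^{2n-1})/8$.

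**Theorem 1**

Fix $m,d>0$ and let $n\to\infty$.

(i) $R(Q_n)\le1+(1+o(1))\varepsilon_n$.

(ii) Every sequence of rules satisfies $R(Q)\ge1+(1-o(1))\varepsilon_n$. This holds even if $G$ is restricted to non-negative distributions on at most four points.

## PROOF OF THE GUARANTEE

Replacing $D$ by $-D$ exchanges $a$ and $b$, so in this section we assume $a\le b$. Then $k_n\ge0$ and $Q_n=\min(Q_n',D_{(n)})\ge\bar D$.

Throughout, $n$ is large and $C$ denotes constants depending only on $a$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We write $E[X;T]$ for $E[X\mathbf 1_T]$, and often use $(x-\eta)^+\le x^2/(4\eta)$ for $\eta>0$.

We begin with a crude estimate. It uses the device of replacing one observation, familiar from Bousquet and Elisseeff[11].

**Lemma 1**

Uniformly in $G$,

$$E(D-Q_n)^+\le\gamma Es+o(\sigma),\qquad EL(Q_n)\le\min\{\sqrt{ab}\,Es,\ EL(Q_n')\}+o(\sigma).$$

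*Proof*

Applying (2) to the empirical distribution and using symmetry gives $E(D_1-\bar D-ks)^+\le\gamma Es$. Replacing $D_1$ by $D$ changes $\bar D+ks$ by at most $(1+k)|D-D_1|/\sqrt n$. Since $k_n\to k$ and $Es\le\sigma$, we obtain $E(D-Q_n')^+\le\gamma Es+o(\sigma)$.

Next, $(D-Q_n)^+\le(D-Q_n')^++(D-D_{(n)})^+$. By symmetry, $(n+1)E(D-D_{(n)})^+$ is at most the expected range of $n+1$ observations. The squared range is at most twice the sum of squared deviations, so the expected range is at most $\sigma\sqrt{2n}$. This proves the first claim. The second follows from (1) and $Q_n\le Q_n'$. ∎

The rule $Q_n$ is *equivariant*: it commutes with increasing affine maps of the data. We may therefore take $G$ to be *standardized*, meaning that $ED=a-b$ and $ED^2=1$. Then $\sigma=2\sqrt{ab}$, $Q^S=0$, and Scarf's bound is $2ab$. Let $Y=1$ if $D>0$ and $Y=-1$ otherwise, and put

$$Z=D-Y,\qquad\Delta=EZ^2,\qquad p=P(D>0),\qquad r(q)=E(Yq-|D|)^+.$$

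Scarf's worst distribution is the case $\Delta=0$.

**Lemma 2**

For standardized $G$ we have $|p-a|\le\sqrt\Delta/2$ and, for all $q$ and all $\eta>0$,

$$L(q)=2ab-\Delta/4+(a-p)q+r(q), \tag{4}$$

$$r(q)\le\Delta/(4\eta)+(|q|-1+\eta)^+, \tag{5}$$

$$r(q)\le\Delta|q|+p(q-\tfrac12)^++(-q-\tfrac12)^+. \tag{6}$$

Also $r(q)\le\sqrt\Delta$ if $|q|\le1$.

*Proof*

The first claim follows from $EZ=2(a-p)$. For (4), write $2L(q)=E|D-q|+(b-a)(ED-q)$. Then use $|D-q|=|D|-Yq+2(Yq-|D|)^+$ and $E|D|=1-\Delta/2$.

The bound $r(q)\le E(|q|-1+|Z|)^+$ gives (5) and the last claim. Finally, $r$ is convex with slopes in $[-1,p]$, $r(0)=0$, and $r(\pm\frac12)\le\Delta/2$ by (5). This gives (6). ∎

A bound is uniform in $G$ if it holds along every sequence of distributions. We therefore let the standardized $G$ depend on $n$, and first study sequences with $\Delta\to0$, for which $p\to a$.

Write $D_i=Y_i+Z_i$ as above, and let $f$ be the fraction of positive observations. Put $\|Z\|^2=n^{-1}\sum Z_i^2$ and $M=\max|Z_i|$. For a statistic $Q$, let $Q[\mathbf Y]$ be its value on the sample of signs $\mathbf Y=(Y_1,\dots,Y_n)$. Since $p$ stays away from 0 and 1,

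$$E(\|Z\|^2\mid\mathbf Y)\le C\Delta,\qquad E(M^2\mid\mathbf Y)\le Cn\Delta. \tag{7}$$

Let $\tau=n^{-1/2}\log n$ and $T=\{|f-p|\le\tau\}$. By Hoeffding's inequality[12], $P(T^c)\le2e^{-2n\tau^2}$ is negligible. We also have

$$|Q_n'-Q_n'[\mathbf Y]|\le C\|Z\|,\qquad Q_n'[\mathbf Y]=2f-1+2k_n\sqrt{f(1-f)}, \tag{8}$$

and the last expression is $o(1)$ uniformly on $T$.

Let $Z'$ be $Z$ truncated to $[-1,1]$, and put $Z''=Z-Z'$ and $\Delta''=E(Z'')^2$. Then $E(Z')^2\le\Delta-\Delta''$. The next lemma shows that on $T$ the remainder $r$ costs less than the slack $\Delta/4$ in (4), however heavy the tails.

**Lemma 3**

Let $\Delta\to0$ and $\delta_n\to0$. Suppose that on $T$ the order $Q$ is within $\delta_n(1+\|Z\|)$ of the segment joining 0 to $Q_n'$. Then $E[r(Q);T]\le\Delta''/6+o(\Delta)$. This applies to $Q=Q_n$.

*Proof*

The variable $Y+Z'$ is $D$ truncated to $[-2,2]$, and truncation cannot increase a standard deviation. Hence

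$$s[\mathbf Y]-\|Z'\|\le s\le s[\mathbf Y]+\|Z'\|+\|Z''\|.$$

With $W=|\bar Z|+k_n\|Z'\|+\delta_n\|Z\|$, it follows that on $T$

$$-o(1)-W\le Q\le o(1)+W+k_n\|Z''\|.$$

In particular $E[|Q|;T]=o(1)$.

For each fixed $\eta>0$ we have $E(W-\eta)^+=o(\Delta)$. It suffices to check this for each term of $W$. For the first, $|EZ|\le\sqrt\Delta\to0$ and $\operatorname{Var}\bar Z\le\Delta/n$. For the second, $(x-\eta)^+\le x^4/\eta^3$ and $E\|Z'\|^4\le\Delta/n+\Delta^2$. The third has second moment $\delta_n^2\Delta$.

On $T$ we have $(-Q-\frac12)^+\le(W-\frac1{16})^+$ and

$$(Q-\tfrac12)^+\le(W-\tfrac1{16})^++(k_n\|Z''\|-\tfrac38)^+\le(W-\tfrac1{16})^++\tfrac23k_n^2\|Z''\|^2.$$

Since $pk_n^2\to(b-a)^2/(4b)<1/4$, the bound follows from (6). Finally, $D_{(n)}>0$ on $T$, so $Q_n$ lies between 0 and $Q_n'$. ∎

The choice of $k_n$ is used in the following lemma.

**Lemma 4**

If $\Delta\to0$, then $EQ_n'=o(\sqrt\Delta)$ and $E[Q_n'-Q_n;T]=O(\Delta)$.

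*Proof*

By (3), $EQ_n'=k_n(Es-2h_n)$. Let $g(x)=2\sqrt{x(1-x)}$, so that $s[\mathbf Y]=g(f)$ and $\sigma=g(a)$. Write $E_t$ for expectation when $nf$ is binomial with parameters $n$ and $t$, and put $\varphi(t)=E_t(g(f)-\sigma)^2$. We have $2h_n=E_ag(f)$ and $Es^2=E_ag(f)^2=(1-1/n)\sigma^2$. Therefore

$$2\sigma(Es-2h_n)=\varphi(a)-E(s-\sigma)^2.$$

Since $|s-g(f)|\le\|Z\|$ and $\varphi(p)\to0$,

$$|E(s-\sigma)^2-\varphi(p)|\le\Delta+2\sqrt{\Delta\varphi(p)}=o(\sqrt\Delta).$$

For $t$ between $a$ and $p$, the bound $|g(x)-g(t)|\le C|x-t|$ holds for all $x\in[0,1]$. Differentiating the binomial probabilities gives

$$|\varphi'(t)|=\frac{n}{t(1-t)}\Big|E_t\big[(f-t)\{(g(f)-\sigma)^2-(g(t)-\sigma)^2\}\big]\Big|\le CnE_t\big[(f-t)^2(|f-t|+|t-a|)\big]=o(1).$$

Thus $\varphi(p)-\varphi(a)=o(\sqrt\Delta)$, which proves the first claim.

On $T$, the maximum $D_{(n)}$ is at least the average of the positive observations, which is at least $1-C\|Z\|$. By (8), $Q_n'-Q_n\le(C\|Z\|-\frac12)^+\le C^2\|Z\|^2$. This proves the second claim. ∎

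**Lemma 5**

For large $n$, every standardized $G$ with $\Delta\ge n^{-3}$ satisfies $EL(Q_n)\le2ab-n^{-4}$.

*Proof*

Otherwise there is a sequence of counterexamples along which either $\Delta$ is bounded away from zero or $\Delta\to0$.

In the first case Lemma 1 forces $Es\to\sigma$. Then $E(s-\sigma)^2\le2\sigma(\sigma-Es)\to0$, so $E|Q_n'|\to0$. Lemma 1 now gives $EL(Q_n)\le L(0)+o(1)=2ab-\Delta/4+o(1)$, a contradiction.

In the second case, note that $r(q)\le|q|$ and $|Q_n|+|Q_n'|\le C(1+\|Z\|)$. By (7), the contributions of $T^c$ to $Er(Q_n)$ and $E(Q_n'-Q_n)$ are negligible, and hence $o(\Delta)$. Lemmas 2–4 give $EL(Q_n)\le2ab-\Delta/4+\Delta/6+o(\Delta)$, again a contradiction. ∎

When $\Delta<n^{-3}$, exponentially rare samples matter. We need a constant $u\in(a,1]$ such that

$$|Q_n'[\mathbf Y]|\le1-2/n\ \text{ if }0<f<u,\qquad b^{-n}P(f\ge u)\ \text{ is negligible if }a<b. \tag{9}$$

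If $a=b$, then $Q_n'[\mathbf Y]=2f-1$ and we take $u=1$.

Suppose $a<b$. The function $2x-1+2k\sqrt{x(1-x)}$ is less than 1 for $x<4ab$, and $Q'_n[\mathbf Y]\ge2f-1$. So any fixed $u<4ab$ has the first property. For $u>a$ the Chernoff bound[12] gives $P(f\ge u)\le e^{-n(I(u)+o(1))}$, where

$$I(x)=x\log(x/a)+(1-x)\log((1-x)/b).$$

With $t=b-a\in(0,1)$,

$$I(4ab)-\log(1/b)=2(1-t^2)\log(1+t)+2t^2\log t>0,$$

because $\log(1+t)>t/(1+t)$ and $\log t>1-1/t$. Any $u$ slightly below $4ab$ therefore satisfies (9).

We state the last lemma for a general rule, since it will be used twice.

**Lemma 6**

Let $\Delta<n^{-3}$ and fix $\lambda>0$. Let $Q$ be non-randomized, equivariant and $C$-Lipschitz in the maximum norm. Suppose that:

(a) $Q$ satisfies the hypothesis of Lemma 3;

(b) $EQ=o(\sqrt\Delta)+o(b^n)$;

(c) $|Q[\mathbf Y]|\le1$ always, and $|Q[\mathbf Y]|\le1-n^{-2}$ if $0<f<u$;

(d) uniformly over all distributions, $E(D-Q)^+\le(\lambda+o(1))\gamma\sigma$, and if $a=b$ the same bound holds for $E(Q-D)^+$.

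Then $EL(Q)\le2ab\{1+(\lambda^2+o(1))\varepsilon_n\}$.

*Proof*

We split $Er(Q)$ according to the signs. The event $T$ contributes at most $\Delta''/6+o(\Delta)$.

On $\{0<f<u\}\setminus T$, use (c) and (5) with $\eta=n^{-2}/2$ to get $r(Q)\le Cn^2(\Delta+M^2)$. This event has negligible probability, so by (7) it contributes $o(\Delta)$.

If $a<b$, then on $\{f\ge u\}$ we have $r(Q)\le r(Q[\mathbf Y])+CM\le\sqrt\Delta+CM$. By (7) and (9), this event contributes $o(b^n\sqrt\Delta)$.

The event $\{f=0\}$ has probability $(1-p)^n=(1+o(1))b^n$, because $n|p-a|\to0$. Given this event, the sample is drawn from the conditional distribution $H$ of $D$ given $D\le0$. We have

$$r(q)\le(1-p)E_H(D-q)^++q^+.$$

Equivariance gives $Q[\mathbf Y]=-1$, so $Q^+\le(CM-1)^+$ has conditional mean $O(n\Delta)$. Now truncate the demand and all observations to $[-2,2]$. This changes $(D-Q)^+$ by at most $|Z''|+C\sum|Z_i''|$, whose mean under $H$ is $O(n\Delta)$ since $|Z''|\le Z^2$. Let $v$ and $v'$ be the standard deviations of $Z'$ given $Y=-1$ and $Y=1$. Applying (d) to the truncated distribution (trivially so if $v=0$), we obtain

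$$E[r(Q);f=0]\le(\lambda+o(1))\gamma b^{n+1}v+o(\Delta).$$

If $a=b$, the event $\{f=1\}$ obeys the same bound with $v'$ in place of $v$.

By (b), $(a-p)EQ=o(\Delta)+o(b^n\sqrt\Delta)$, and $b^n\sqrt\Delta\le\Delta+b^{2n}$. Moreover,

$$-\Delta/4+\Delta''/6+o(\Delta)\le-(\tfrac14-o(1))(\Delta-\Delta''),\qquad\Delta-\Delta''\ge(1-p)v^2+pv'^2.$$

Substituting into (4) gives

$$EL(Q)-2ab\le-(\tfrac14-o(1))(bv^2+av'^2)+(\lambda+o(1))\gamma b^{n+1}(v+v'\mathbf 1_{\{a=b\}})+o(b^{2n}).$$

The terms in $v$ have maximum $(\lambda^2+o(1))\gamma^2b^{2n+1}=2ab(\lambda^2+o(1))b^{2n-1}/8$. The terms in $v'$ have the same maximum if $a=b$, and are non-positive otherwise. ∎

*Proof of Theorem 1(i)*

By Lemma 5, it suffices to check the hypotheses of Lemma 6 for $Q_n$ with $\lambda=1$. The Lipschitz property is clear. Lemma 3 gives (a), and (9) gives (c). Lemma 1 gives (d), with a reflection when $a=b$.

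For (b), Lemma 4 leaves only $E[Q_n'-Q_n;T^c]$ to be bounded. We have $0\le Q_n'-Q_n\le(Q_n'-Q_n)[\mathbf Y]+CM$. The first term on the right is bounded, and vanishes unless $a<b$ and $f\ge u$. By (7) and (9), the expectation is $o(b^n)+o(\sqrt\Delta)$. ∎

## OPTIMALITY OF THE RULE

Here $a$ and $b$ are unrestricted, and rules need not be equivariant. We may assume that $R(Q)$ is finite, so that $Q$ is integrable.

Consider a distribution on two points $x<y$ with weight $p$ on $y$, and write $Q=x+(y-x)U$. Dropping the positive parts in the first form of (1) at the appropriate points gives

$$\frac{EL(Q)}{y-x}\ge pb(1-EU)+(1-p)a\,EU=pb+(a-p)EU. \tag{10}$$

In the same way,

$$E(D-Q)^+\ge\sigma\sqrt{\frac p{1-p}}\,(1-EU),\qquad E(Q-D)^+\ge\sigma\sqrt{\frac{1-p}p}\,EU. \tag{11}$$

By the arithmetic–geometric mean inequality, $\sigma\sqrt{ab}/(y-x)\le pb+(a-p)/2\le\frac12$. Hence, for $e\ge0$, the bound $R(Q)\le1+e$ implies

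$$(a-p)(EU-\tfrac12)\le e/2. \tag{12}$$

So a good rule must accept both shortages and surpluses on suitable two-point distributions. We now put small copies of these distributions in place of the two atoms of Scarf's worst case.

**Lemma 7**

Let $p_n,p_n'\to a$ and $\lambda>0$. Suppose that $E(D-Q)^+\ge\frac12(\lambda-o(1))\sigma\sqrt{a/b}$ uniformly over two-point distributions with upper weight $p_n$. Suppose also that $E(Q-D)^+\ge\frac12(\lambda-o(1))\sigma\sqrt{b/a}$ uniformly over those with upper weight $p_n'$. Then $R(Q)\ge1+(\lambda^2-o(1))\varepsilon_n$.

*Proof*

Let $H$ and $H'$ be two-point distributions with these weights, with means 1 and 3, and with standard deviations $v=\lambda b^n\sqrt{a/b}$ and $v'=\lambda a^n\sqrt{b/a}$. Both are non-negative for large $n$. The mixture $G=bH+aH'$ has variance $4ab+w$, where $w=bv^2+av'^2=8ab\lambda^2\varepsilon_n$. By (1), its cost function is

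$$L(q)=2ab+bE_H(D-q)^++aE_{H'}(q-D)^+. \tag{13}$$

The whole sample comes from $H$ with probability $b^n$, and from $H'$ with probability $a^n$. Keeping only these two events gives $EL(Q)\ge2ab+(1-o(1))w/2$. On the other hand, $\sigma\sqrt{ab}\le2ab+w/4$. The ratio is therefore at least $1+(1-o(1))w/(8ab)$. ∎

*Proof of Theorem 1(ii)*

We need only consider those $n$ for which $R(Q)\le1+\varepsilon_n$. By (12), $EU\le\frac12+o(1)$ when $p=a-1/n$, and $EU\ge\frac12-o(1)$ when $p=a+1/n$. By (11), Lemma 7 applies with $\lambda=1$. The only distributions used are $H$, $H'$ and their mixture. ∎

**Remark 1**

For $m\ne d$, the safety factor must be corrected. Suppose $a<b$ and consider $\bar D+ks$, with or without truncation to the observed range. Then $EU\le p+k\sqrt{p(1-p)(1-1/n)}$. At $p=a+\theta/n$, with a small fixed $\theta>0$, this is at most $\frac12-(b-a)/(8n)$. By (12), the ratio of this rule is at least $1+\theta(b-a)/(4n^2)$.

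**Example 1**

Let $m/d=4$, and let the past demands be 760, 840, 880, 940 and 1080. Then $\bar D=900$, $s\simeq107.3$ and $h_5\simeq0.2918$. The safety factor rises from $k=0.75$ to $k_5\simeq1.028$, and the order is $Q_5\simeq1010$.

## THE CONSISTENT CASE

Like Scarf's rule, $Q_n$ need not approach the optimal order for the true distribution. Call a sequence of rules *consistent* if

$$\sup_G\ \{EL(Q)-\min_qL(q)\}/\sigma\to0.$$

We show that consistency is compatible with an exponentially small excess, and find its price.

Assume $a\le b$; the rule for $a>b$ is obtained by reflection. Take $n$ so large that $3\tau<a$. Let $A$ and $B$ be the order statistics of ranks $\lceil n(b-2\tau)\rceil$ and $\lceil n(b+2\tau)\rceil$, and let $P_n$ be the point of $[A,B]$ closest to $Q_n$. Define

$$\tilde Q_n=\tau Q_n+(1-\tau)P_n+\beta_n(B-A).$$

The number $\beta_n$ is chosen so that $E\tilde Q_n=EQ_n$ when the demand is 1 with probability $a$ and $-1$ otherwise. Like $h_n$, it is computed from finite binomial sums.

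**Theorem 2**

Fix $m,d>0$ and let $n\to\infty$.

(i) For every $G$, $EL(\tilde Q_n)\le\min L+C\sigma n^{-1/2}\log n$. Moreover, $R(\tilde Q_n)\le1+(4+o(1))\varepsilon_n$.

(ii) Every consistent sequence of rules satisfies $R(Q)\ge1+(4-o(1))\varepsilon_n$.

*Proof*

(ii) Let $\delta_n$ be the supremum in the definition of consistency, and put $t_n=\sqrt{\delta_n}+1/n$. For a two-point distribution, $\min L=(y-x)\min\{pb,\ pb+a-p\}$. By (10), $EU\le o(1)$ when $p=a-t_n$, and $EU\ge1-o(1)$ when $p=a+t_n$. By (11), Lemma 7 applies with $\lambda=2$.

(i) On a sample of signs with $|f-a|<2\tau$, we have $A=-1$, $B=1$ and $P_n=Q_n$. Hoeffding's inequality therefore shows that $\beta_n$ is negligible.

Let $q^*$ be a $b$-quantile of $G$, so that $q^*$ minimizes $L$. By Chebyshev's inequality, $|q^*-\mu|\le C\sigma$, and $A$ and $B$ are within $Cs$ of $\bar D$. Hence $A$, $B$, $Q_n$ and $P_n$ are all within $C\sigma$ of $q^*$ in root mean square.

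By the Dvoretzky–Kiefer–Wolfowitz inequality[13], the empirical distribution function is uniformly within $\tau$ of $G$, except with probability at most $2e^{-2n\tau^2}$. The right derivative of $L$ is $G-b$. Outside the exceptional event, it is negative to the left of $A$, positive to the right of $B$, and at most $3\tau$ in absolute value between them. Thus $L(P_n)\le L(Q_n)$ and $L(P_n)\le L(q^*)+3\tau(B-A)$.

The function $L$ is convex and 1-Lipschitz. Using the Cauchy–Schwarz inequality on the exceptional event, we obtain

$$EL(\tilde Q_n)\le L(q^*)+C\tau\sigma,\qquad EL(\tilde Q_n)\le EL(Q_n)+\nu_n\sigma, \tag{14}$$

with $\nu_n$ negligible. The first inequality is the first claim.

The rule $\tilde Q_n$ is equivariant and $C$-Lipschitz in the maximum norm. The second inequality in (14) and Lemma 5 dispose of standardized distributions with $\Delta\ge n^{-3}$. For $\Delta<n^{-3}$, we check the hypotheses of Lemma 6 with $\lambda=2$.

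(a) On $T$ we have $|f-a|<2\tau$, so $A\le0<B$. Hence $P_n$ lies between 0 and $Q_n$. Also $B-A\le2+2\sqrt n\,\|Z\|$, and $\beta_n$ is negligible.

(b) Put $J=\tilde Q_n-Q_n$. Since (b) holds for $Q_n$, it suffices to show that $EJ=o(\sqrt\Delta)$. The function $t\mapsto E_tJ[\mathbf Y]$ vanishes at $a$, and has derivative $nE_t\{(f-t)J[\mathbf Y]\}/(t(1-t))$. This is negligible for $t$ between $a$ and $p$, because $J[\mathbf Y]$ is bounded and equals $2\beta_n$ when $|f-a|<2\tau$. Hence $EJ[\mathbf Y]=o(\sqrt\Delta)$.

Next, $|J-J[\mathbf Y]|\le CM$, so $T^c$ contributes $o(\sqrt\Delta)$ to $E|J-J[\mathbf Y]|$. On $T$, if $M$ is below a small constant, then $A\le-\frac12\le Q_n\le\frac12\le B$ and $P_n=Q_n$. It follows that $|J-J[\mathbf Y]|\le2|\beta_n|M+CM^2$ on all of $T$. By (7) this has mean $o(\sqrt\Delta)$, since $n\sqrt\Delta\to0$.

(c) On a sample of signs with $f=0$ or $f\ge u$, we have $A=B$, so $|\tilde Q_n[\mathbf Y]|\le1$. For $0<f<u$, (9) gives $|\tilde Q_n[\mathbf Y]|\le1-2\tau/n+2|\beta_n|\le1-n^{-2}$.

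(d) A fraction at least $b$ of the observations are at most $B$. The one-sided Chebyshev inequality gives $B\ge\bar D-s\sqrt{a/b}$. Since $Q_n\ge\bar D$, we get $E\tilde Q_n\ge\mu-(\sqrt{a/b}+o(1))\sigma$. By (1), (2) and (14),

$$E(D-\tilde Q_n)^+=EL(\tilde Q_n)+a(\mu-E\tilde Q_n)\le\big(\sqrt{ab}+a\sqrt{a/b}+o(1)\big)\sigma=(2\gamma+o(1))\sigma.$$

If $a=b$, then $Q_n=\bar D$ and $A\le\bar D+s$, and the same argument bounds $E(\tilde Q_n-D)^+$. ∎

## THE SYMMETRIC CASE

When $m=d$, our rule orders the sample mean, and $R(Q)=\sup_GE|D-Q|/\sigma$. The construction of Lemma 7 can now be repeated inside each cluster, and this leads to an exact answer. Put $\theta=2^{-n}$ and

$$X=\sum_{j\ge0}\theta^j\xi_j,$$

where the $\xi_j$ are independent fair signs. The distribution of $X$ is uniform for $n=1$, and of Cantor type for $n\ge2$.

**Theorem 3**

Let $m=d$.

(i) For every $n\ge1$, every rule satisfies $R(Q)\ge(1-4^{-n})^{-1/2}$.

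(ii) For all sufficiently large $n$, $R(\bar D)=(1-4^{-n})^{-1/2}$. Thus the sample mean is exactly min–max, and the distribution of $X$ is a worst case for it.

*Proof*

(i) Assume that $R(Q)$ is finite. When the demand is distributed as $t+\theta^jX$, write $\rho_j(t)=E|D-Q|$ and $\alpha_j(t)=EQ-t$. These functions are bounded, since $|\alpha_j|\le\rho_j\le R(Q)\theta^j\sqrt{\operatorname{Var}X}$.

This demand is an equal mixture of $t\pm\theta^j+\theta^{j+1}X$. Each component supplies the whole sample with probability $\theta$. The argument at (13) gives

$$\rho_j(t)\ge\theta^j+\frac\theta2\Big\{(\rho_{j+1}-\alpha_{j+1})(t-\theta^j)+(\rho_{j+1}+\alpha_{j+1})(t+\theta^j)\Big\}.$$

We now use the standard device of averaging over translations. Let $\bar\rho_j=\liminf_{N\to\infty}N^{-1}\int_0^N\rho_j(t)\,dt$. The terms in $\alpha_{j+1}$ cancel in the limit, so $\bar\rho_j\ge\theta^j+\theta\bar\rho_{j+1}$. Hence $\bar\rho_0\ge\sum_j\theta^{2j}=\operatorname{Var}X$, and $R(Q)\ge\sqrt{\operatorname{Var}X}=(1-4^{-n})^{-1/2}$. For $Q=\bar D$ the function $\rho_0$ is constant, so $X$ itself gives at least this ratio.

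(ii) Write $\Gamma(G)=E|D-\bar D|$ and $R=R(\bar D)\le\sqrt2$. Let $G$ be standardized, so that $\mu=0$ and $\sigma=1$. By Lemma 5, $\Gamma(G)<1$ if $\Delta\ge n^{-3}$. Suppose $\Delta<n^{-3}$. All estimates below are uniform over such $G$.

In this proof we truncate at a finer level. Let $Z'$ be $Z$ truncated to $[-\eta,\eta]$ with $\eta=1/(2n)$, and put

$$Z''=Z-Z',\qquad\Theta=\eta E|Z''|+E(Z'')^2.$$

Let $H$ and $H'$ be the conditional distributions of $D$ given $Y=-1$ and $Y=1$. Let $w>0$ be the difference of their means, and $v$ and $v'$ the corresponding standard deviations of $Z'$. Since $Z'Z''=\eta|Z''|$,

$$\operatorname{Var}_HZ\ge v^2+(2\eta-3E_H|Z|)E_H|Z''|+E_H(Z'')^2.$$

Here $E_H|Z|\le Cn^{-3/2}=o(\eta)$, and the same estimates hold for $H'$. Decomposing the variance of $D$ gives

$$p(1-p)w^2+(1-p)v^2+pv'^2\le1-\Theta. \tag{15}$$

The identity $|x|=Yx+2(-Yx)^+$ gives

$$\Gamma(G)=2p(1-p)w+2E\{Y(\bar D-D)\}^+.$$

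We split the last term over three events.

First, the event $T$ contributes $2E[r(\bar D);T]$. We have $r(\pm\frac12)\le P(|Z|>\frac12)\le C\Theta$, so by convexity $r(q)\le C\Theta|q|+(|q|-\frac12)^+$. Now $E|\bar D|\le n^{-1/2}$. On $T$ we also have $|\bar D|\le o(1)+|\bar Z''-EZ''|$, and $\operatorname{Var}\bar Z''\le\Theta/n$. The contribution is therefore $o(\Theta)$.

Second, the event $Y=Y_1=\dots=Y_n$ contributes $(1-p)^{n+1}\Gamma(H)+p^{n+1}\Gamma(H')$. By the definition of $R$,

$$\Gamma(H)\le Rv+2E_H|Z''|\le Rv+Cn\Theta,$$

and likewise for $H'$.

Third, the remaining event has negligible probability. On it some $Y_i$ differs from $Y$, so $Y(\bar D-D)\le-1/n+|Z''|+|\bar Z''|$. The positive part is at most $n(|Z''|+|\bar Z''|)^2$, whose mean given the signs is at most $Cn\Theta$. The contribution is $o(\Theta)$.

Adding these bounds, and using (15) with the Cauchy–Schwarz inequality, we obtain

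$$\Gamma(G)\le2p(1-p)w+R\{(1-p)^{n+1}v+p^{n+1}v'\}+o(\Theta)\le K(p)\sqrt{1-\Theta}+o(\Theta),$$

where $K(p)^2=4p(1-p)+R^2\{p^{2n+1}+(1-p)^{2n+1}\}$.

The function $K^2$ is symmetric about $\frac12$, and its second derivative is $-8+o(1)$ on $[\frac14,\frac34]$. Hence $K(p)\le K(\frac12)$. Since $K(\frac12)\ge1$, for large $n$ we get

$$\Gamma(G)\le K(\tfrac12)-\Theta/2+o(\Theta)\le K(\tfrac12).$$

Taking the supremum over $G$ gives $R^2\le1+4^{-n}R^2$. Together with (i), this proves the claim. ∎

**Remark 2**

The equality in Theorem 3(ii) also holds for $n=1$, where it is the classical bound $E|D-D_1|\le2\sigma/\sqrt3$ (Plackett[14]). We conjecture that it holds for every $n$, but have not proved this.

## CONCLUDING REMARKS

With independent observations of the demand, Scarf's bound does not need known moments. The relative price of not knowing them is asymptotically $\varepsilon_n$, or $4\varepsilon_n$ if the rule must also be consistent. The results carry over to the recourse model of Gallego and Moon[2], where the premium on a second order replaces $m$ in the cost function.

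Our asymptotic statements keep $m/d$ fixed, and we have not made the $o(1)$ terms or the threshold in Theorem 3(ii) explicit. Our benchmark is the bound $cm\mu-c\sigma\sqrt{md}$. We have not treated Scarf's refinement for non-negative demand, which orders nothing when this bound is negative. Explicit bounds for small samples, and the exact min–max ratio for $m\ne d$, remain open.
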